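\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\setlist[enumerate]{label={(\roman*)},topsep=3pt}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The Price of Reduced Dimension for Splitting Algorithms}
\author{Claude}
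\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Campoy's product space reformulation allows a zero of a sum of $r$ maximally monotone operators to be found with $r-1$ variables, one fewer than Pierra's. We ask whether anything is lost with the removed variable, and we show that acceleration is. Consider feasibility problems with $r$ linear subspaces, and let $s$ be the sine of the Friedrichs angle of Pierra's reformulation. Every unconditionally convergent frugal resolvent splitting with $r-1$ variables has worst-case linear rate at least $1-O(r^3s^2)$, even if all its coefficients are tuned to $s$. With $r$ variables, we give such a splitting with rate at most $1/(1+s/\sqrt2)$. Further variables can improve its speed by no more than an absolute constant factor.

\paragraph{\small Keywords} Product space reformulation $\cdot$ Minimal lifting $\cdot$ Douglas--Rachford algorithm $\cdot$ Friedrichs angle $\cdot$ Acceleration $\cdot$ Lower bounds
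\paragraph{\small MSC\,2020:} 47H05 $\cdot$ 47J25 $\cdot$ 65K10 $\cdot$ 90C25
\end{abstract}

\section{Introduction}

Let $\Hi$ be a real Hilbert space, let $r\geq2$, and let $A_1,\ldots,A_r:\Hi\rightrightarrows\Hi$ be maximally monotone. Many models in optimization lead to the problem
\begin{equation}\label{prob}
\text{Find } x\in\Hi \text{ such that } 0\in A_1(x)+\cdots+A_r(x).
\end{equation}
A \emph{frugal resolvent splitting} solves it by repeating a fixed step made of linear combinations and one evaluation of the resolvent of each operator. The classical example is the Douglas--Rachford (DR) algorithm applied to Pierra's reformulation~\cite{Pierra}, which carries $r$ vectors from one step to the next. Campoy~\cite{Campoy} merged one operator with the diagonal constraint and obtained a DR algorithm with $r-1$ vectors; see also~\cite{Condat}. As in~\cite{Campoy}, we call these methods \emph{Standard-DR} and \emph{Reduced-DR}.

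Ryu~\cite{Ryu}, for $r=3$, and Malitsky and Tam~\cite{MT}, for every $r$, proved that $r-1$ variables are necessary. Large families of algorithms with this \emph{minimal lifting} are now available~\cite{BB,BCN}, and the averaged ones were characterized by \AA kerman, Chenchene, Giselsson and Naldi~\cite{ACGN}. The evidence so far suggests that the $r$th variable is superfluous. Reduced-DR outperformed Standard-DR in the experiments of~\cite{Campoy}. Moreover, every algorithm in the family of Bassett and Barkley is equivalent to one with minimal lifting~\cite[Theorem~3]{BB}.

In this work we ask whether removing that variable limits the speed that an algorithm can attain. We measure speed on feasibility problems given by linear subspaces. There, Standard-DR has linear rate $\sqrt{1-s^2}$, where $s$ is the sine of the Friedrichs angle between Pierra's two subspaces~\cite{BBNPW}. Let $\rho_d(s)$ be the best worst-case rate of an algorithm with $d$ variables that converges on all solvable instances of~\eqref{prob}. Our main result, Theorem~\ref{t:main}, states that
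\[
s^2\leq 1-\rho_{r-1}(s)^2\leq 96r^3s^2,\qquad\text{whereas}\qquad
\frac{s}{s+\sqrt2}\leq 1-\rho_d(s)\leq 3\sqrt2\,s\quad\text{for all } d\geq r.
\]
For fixed $r$, each digit of accuracy therefore costs on the order of $s^{-2}$ iterations in the reduced dimension, and $s^{-1}$ iterations with one more variable. The faster rate is attained by adding a moving anchor to the merged operator of Reduced-DR.

The closest earlier result concerns $r=2$. In that case relaxed DR is the only algorithm with one variable~\cite{Ryu}, and its rate is known~\cite{BBNPW,BBNPW2}. For $r\geq3$, graph-based methods on subspaces were compared numerically against Pierra's angle in~\cite{ACLL}, and the best relaxation parameter for a subfamily was found in~\cite{AL}. We know of no previous bound covering all algorithms with minimal lifting. The difficulty is that their coefficients may depend on $s$ and degenerate as $s\to0$, so small-angle expansions do not suffice. We use a trace identity instead.

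Rates of the form $1-cs$ are themselves well known. They are attained by generalized alternating projections~\cite{FG}, which is a feasibility method, and by the AAMR algorithm~\cite{AAMR}, which is a best approximation method. Restarted averaging gives a similar gain in linear programming~\cite{AHLL}, but it is not stationary and it stores a second copy of the state. For two subspaces and unrestricted memory, exact oracle complexities were recently obtained in~\cite{Han}. Our contribution is to find the exact number of variables at which acceleration becomes compatible with solving~\eqref{prob}.

Section~\ref{s:prelim} fixes the class of algorithms and the notion of rate. Section~\ref{s:reduced} proves the obstruction in the reduced dimension and shows that its constant must grow with $r$. In Section~\ref{s:anchor} we restore one variable. Section~\ref{s:optimal} treats higher dimensions and collects the conclusions.

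\section{Preliminaries}\label{s:prelim}

We write $\one=(1,\ldots,1)\in\R^r$. Matrices act on products of copies of $\Hi$ in the natural way, and $\|\cdot\|_F$ is the Frobenius norm. When eigenvalues are discussed, spaces are complexified without change of notation, with inner products linear in the first argument.

\subsection{Operators}

The resolvent of $A$ is $J_A=(\Id+A)^{-1}$. For a nonempty closed convex set $C$, we denote by $N_C$, $P_C=J_{N_C}$ and $d_C$ its normal cone, projector and distance function. We set $\bs j_n(x)=(x,\ldots,x)\in\Hi^n$ and $\bs D_n=\bs j_n(\Hi)$.

\begin{fact}[Reformulation with reduced dimension]\label{f:campoy}
The operators on $\Hi^{r-1}$ given by
\[
\bs B=A_1\times\cdots\times A_{r-1},\qquad
\bs K=\tfrac1{r-1}(A_r\times\cdots\times A_r)+N_{\bs D_{r-1}}
\]
are maximally monotone, and $\zer(\bs B+\bs K)=\bs j_{r-1}(\zer\sum_{i=1}^rA_i)$. For $\gamma>0$, the resolvent $J_{\gamma\bs B}$ acts componentwise and
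\[
J_{\gamma\bs K}(\bs x)=\bs j_{r-1}\Big(J_{\frac{\gamma}{r-1}A_r}\Big(\tfrac1{r-1}\textstyle\sum_{i=1}^{r-1}x_i\Big)\Big).
\]
\end{fact}
\begin{proof}
See \cite[Theorem~3.3]{Campoy}.
\end{proof}

\begin{fact}\label{f:KM}
Let $T$ be a self-map of a Hilbert space with a fixed point. Suppose that, for some $c>0$ and all $w,w'$,
\[
\|Tw-Tw'\|^2\leq\|w-w'\|^2-c\|(\Id-T)w-(\Id-T)w'\|^2.
\]
Then $T^kw$ converges weakly to a fixed point and $T^{k+1}w-T^kw\to0$, for every $w$.
\end{fact}
\begin{proof}
See \cite[Propositions~4.35 and~5.16]{BC}.
\end{proof}

\subsection{Splitting algorithms}

\begin{definition}[Admissible algorithm]\label{d:alg}
An \emph{algorithm of dimension $d$} consists of matrices $Y\in\R^{r\times d}$, $M\in\R^{d\times r}$, $R\in\R^{d\times d}$ and a lower triangular $L\in\R^{r\times r}$ with positive diagonal. It iterates the map $T:\Hi^d\to\Hi^d$ defined by
\begin{equation}\label{e:alg}
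T\bs w=R\bs w-M\bs x,\qquad\text{where}\quad (Y\bs w-L\bs x)_i\in A_i(x_i),\quad i=1,\ldots,r.
\end{equation}
We call $\bs x$ the \emph{output} of $\bs w$. The algorithm is \emph{admissible} if, in every Euclidean space and for all maximally monotone $A_1,\ldots,A_r$,
\begin{enumerate}
\item $T$ has a fixed point if and only if \eqref{prob} has a solution, and
\item in that case, $T^k\bs w$ converges for every $\bs w$.
\end{enumerate}
\end{definition}

The output is unique, and forward substitution computes it with one evaluation of each $J_{A_i/L_{ii}}$. Once the operators are numbered in their order of evaluation, \eqref{e:alg} describes every frugal resolvent splitting with $d$-fold lifting in the sense of \cite{MT,Ryu}, with arbitrary stepsizes. Those which encode the solutions as fixed points and converge unconditionally are admissible. We do not assume that $T$ is nonexpansive.

The next lemma is essentially known; see \cite{MT} and \cite[Lemma~3.3]{ACGN}.

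\begin{lemma}\label{l:fix}
For an admissible algorithm, let $\mathcal F=\{(w,x)\in\R^d\times\R^r: w=Rw-Mx\}$.
\begin{enumerate}
\item The map $(w,x)\mapsto(x,Yw-Lx)$ sends $\mathcal F$ onto $\R\one\times\one^\perp$.
\item We have $d\geq r-1$. If $d=r-1$, then $R=I$, $\ker M=\R\one$, $\ran Y=\one^\perp$ and $\one^TL\one=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Take $\Hi=\R$. Let $(w,x)\in\mathcal F$ and $u=Yw-Lx$. Then $w$ is a fixed point both for $A_i=N_{\{x_i\}}$ and for $A_i\equiv u_i$. Both problems are thus solvable, so $x\in\R\one$ and $u\in\one^\perp$. Conversely, given such $x$ and $u$, let $A_i(t)=u_i+t-x_i$. The sum has the unique zero $x_1$, so there is a fixed point $w$. By the first part, its output is $x$. Hence $(w,x)\in\mathcal F$ and $Yw-Lx=u$.

(ii): Taking $x=0$ in (i) gives $\one^\perp\subseteq\ran Y$. Therefore $d\geq r-1$, and $\ran Y=\one^\perp$ if $d=r-1$. In that case $\mathcal F$ has dimension at least $r$ and lies in $\R^{r-1}\times\R\one$, so it equals this space. This yields $R=I$ and $\ker M=\R\one$. Finally, (i) at the point $(0,\one)$ gives $\one^TL\one=0$.
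\end{proof}

\subsection{Subspaces and rates}

Let $\bs U=(U_1,\ldots,U_r)$ be linear subspaces of a Euclidean space $\Hi$, and let $U=\bigcap_iU_i$. We denote by $s(\bs U)$ the largest $s\in[0,1]$ such that
\begin{equation}\label{e:s}
\frac1r\sum_{i=1}^rd_{U_i}^2(v)\geq s^2\|v\|^2,\qquad\forall v\in U^\perp.
\end{equation}
This is the sine of the Friedrichs angle between $U_1\times\cdots\times U_r$ and $\bs D_r$.

For $A_i=N_{U_i}$, the map $T$ of an admissible algorithm $\A$ is linear, and its powers converge to some $T^\infty$. By the spectral radius formula, its \emph{rate} is
\[
\rho(\A,\bs U):=\lim_{k\to\infty}\|T^k-T^\infty\|^{1/k}
=\max\big(\{0\}\cup\{|\mu|:\mu\neq1\text{ is an eigenvalue of }T\}\big).
\]
For $s\in{]0,1]}$ we define
\[
\rho_\A(s):=\sup_{s(\bs U)\geq s}\rho(\A,\bs U),\qquad
\rho_d(s):=\inf\{\rho_\A(s):\A\text{ admissible of dimension }d\}.
\]
The algorithm in the infimum is allowed to depend on $s$.

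In this setting, the resolvents of $\bs B$ and $\bs K$ are the projectors onto $\bs V=U_1\times\cdots\times U_{r-1}$ and $\bs V'=\bs j_{r-1}(U_r)$. If $s(\bs U)\geq s$ and $\bs p=\bs j_{r-1}(p)$ with $p\in U_r\cap U^\perp$, then \eqref{e:s} gives
\begin{equation}\label{e:angle}
\|\bs p\|^2-\|P_{\bs V}\bs p\|^2=\sum_{i=1}^{r}d_{U_i}^2(p)\geq s^2\|\bs p\|^2.
\end{equation}

\begin{fact}\label{f:DR}
Reduced-DR with relaxation parameter $1$ is an admissible algorithm $\A$ of dimension $r-1$, and $\rho_\A(s)\leq\sqrt{1-s^2}$.
\end{fact}
\begin{proof}
It is the DR algorithm for $\bs K$ and $\bs B$, so it is admissible by Fact~\ref{f:campoy} and \cite[Proposition~26.1 and Theorem~26.11]{BC}. Its rate is the cosine of the Friedrichs angle between $\bs V$ and $\bs V'$ \cite[Theorem~4.1]{BBNPW}. By \eqref{e:angle}, this is at most $\sqrt{1-s^2}$.
\end{proof}

\begin{fact}[Remez inequality]\label{f:remez}
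Let $\sigma\in[0,1[$ and let $E\subseteq[0,1]$ be closed with Lebesgue measure $1-\sigma^2$. Every real polynomial $p$ of degree at most $n$ satisfies
\[
\max_{[0,1]}|p|\leq\Big(\frac{1+\sigma}{1-\sigma}\Big)^n\max_E|p|.
\]
\end{fact}
\begin{proof}
By \cite[Theorem~5.1.1]{BE}, this holds with the factor $\mathsf T_n(\tau)$, where $\mathsf T_n$ is the Chebyshev polynomial and $\tau=\frac{1+\sigma^2}{1-\sigma^2}$. Now use $\mathsf T_n(\tau)\leq(\tau+\sqrt{\tau^2-1})^n$.
\end{proof}

\section{Algorithms with reduced dimension}\label{s:reduced}

In this section $\A$ is admissible of dimension $r-1$, so that $T\bs w=\bs w-M\bs x$. We set
\[
W:=YM\qquad\text{and}\qquad Z:=L+L^T.
\]
By Lemma~\ref{l:fix}, $\ker W=\R\one$ and $\ran W=\one^\perp$. For $0\leq i\leq r$, let $f_i\in\R^r$ have its first $i$ entries equal to $1$ and the others equal to $0$. Every lower triangular matrix $X$ satisfies
\begin{equation}\label{e:tri}
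f_i^TX\one=f_i^TXf_i=\tfrac12f_i^T(X+X^T)f_i.
\end{equation}

\subsection{Consequences of convergence}

For nonexpansive iterations, the following inequalities belong to the characterization in~\cite{ACGN}. We derive them from convergence alone. The argument builds a destabilizing operator at a single frequency, as in the converse small-gain and passivity theorems of control theory.

\begin{lemma}\label{l:WZ}
The matrix $W$ is symmetric, $0\preceq W\preceq Z$, and $\ker Z=\R\one$.
\end{lemma}
\begin{proof}
Let $\Omega=\{\nu\in\C\setminus\{0\}:|1-\nu|\geq1\}$. For $\nu\in\Omega$ and $a\in\C^r$, define $\pi_\nu(a)\in\R^r$ by
\[
\pi_\nu(a)_i=\re\big(\bar a_i\,((W/\nu-L)a)_i\big).
\]
We first claim that no vector $\pi_\nu(a)+\pi_\nu(a')$ has all its entries positive. Suppose otherwise. Take $\Hi=\C^2$, viewed as $\R^4$, and set $x_i=(a_i,a_i')$ and $\bs u=(W/\nu-L)\bs x$. Then $\re\langle x_i,u_i\rangle>0$. The complex linear maps
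\[
A_i(v)=\frac{\langle v,u_i\rangle}{\langle x_i,u_i\rangle}\,u_i
\]
are therefore maximally monotone, and $A_i(x_i)=u_i$. The point $\bs w=M\bs x/\nu$ satisfies $Y\bs w=L\bs x+\bs u$. Its output is thus $\bs x\neq0$, so $\bs w\neq0$, and $T\bs w=(1-\nu)\bs w$. As $T$ is complex linear, $T^k\bs w=(1-\nu)^k\bs w$ does not converge. This contradicts admissibility, since $0$ solves~\eqref{prob}.

Next, suppose that $\nu_n\to0$ in $\Omega$ and $\pi_{\nu_n}(a_n)\to\pi$. We claim that $\one^T\pi\leq0$. For $y\in\R^r$ we have $\pi_{\nu_n}(\one+\nu_ny)\to Wy-L\one$, and this limit can be any vector of $\one^\perp$. Choose it to be $\frac1r(\one^T\pi)\one-\pi$. If $\one^T\pi>0$, then $\pi_{\nu_n}(a_n)+\pi_{\nu_n}(\one+\nu_ny)$ is eventually positive, against the first claim.

We apply this three times. With $1/\nu_n=\frac12+\mathrm in$ and $a_n=a/\sqrt n$, we get $\re(\mathrm i\,a^*Wa)\leq0$ for all $a\in\C^r$. Replacing $a$ by $\bar a$ gives equality, so $W$ is symmetric. With the same $\nu_n$ and $a_n=a\in\R^r$, we get $a^T(W-Z)a\leq0$. With $\nu_n=-1/n$ and $a_n=a/\sqrt n\in\R^r$, we get $a^TWa\geq0$. The last assertion follows from $\one^TZ\one=0$ and $\ker W=\R\one$.
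\end{proof}

\begin{lemma}\label{l:eig}
Let $A_i=N_{U_i}$ and $\nu\in\C\setminus\{0\}$. Then $1-\nu$ is an eigenvalue of $T$ if and only if there exists $\bs x\neq0$ with
\begin{equation}\label{e:eig}
x_i\in U_i\quad\text{and}\quad((W-\nu L)\bs x)_i\in U_i^\perp,\qquad i=1,\ldots,r.
\end{equation}
Any such $\bs x$ lies outside $\bs D_r$.
\end{lemma}
\begin{proof}
The output $\bs x$ of an eigenvector $\bs w$ satisfies $M\bs x=\nu\bs w\neq0$. Hence $(W-\nu L)\bs x=\nu(Y\bs w-L\bs x)$, which gives \eqref{e:eig}. Conversely, \eqref{e:eig} says that $\bs x$ is the output of $\bs w=M\bs x/\nu$. If $\bs x\neq0$, then $\bs w\neq0$, so $\bs x\notin\bs D_r$. Moreover, $T\bs w=(1-\nu)\bs w$.
\end{proof}

\subsection{Impossibility of acceleration}

The hard instance consists of $r$ lines in the plane. Their slopes follow the direction in which $W$ is smallest relative to $Z$.

\begin{theorem}[No acceleration with reduced dimension]\label{t:barrier}
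Let $\A$ be admissible of dimension $r-1$ and let $s\in{]0,1]}$. Then
\[
1-\rho_\A(s)^2\leq96r^3s^2.
\]
\end{theorem}
\begin{proof}
Set $t=s\sqrt{2r}$. We may assume $t\leq1$, as otherwise the bound is trivial. Let $h\geq1$ be the maximum of $\xi^TZ\xi/\xi^TW\xi$ over the unit vectors $\xi\in\one^\perp$, and fix a maximizer $\xi$. Define $U_i=\R\,(1,t\xi_i)\subseteq\R^2$. For $v=(v_1,v_2)$,
\[
\sum_{i=1}^rd_{U_i}^2(v)=\sum_{i=1}^r\frac{(t\xi_iv_1-v_2)^2}{1+t^2\xi_i^2}
\geq\frac{t^2v_1^2+rv_2^2}{2}\geq rs^2\|v\|^2.
\]
Hence $s(\bs U)\geq s$. It suffices to bound $\delta:=1-\rho(\A,\bs U)^2$, which we may assume positive.

Let $E=\operatorname{diag}(\xi)$ and write $\widehat X=X+t^2EXE$ for $X\in\{L,W,Z\}$. Then $\widehat L$ is lower triangular and invertible, $\widehat Z=\widehat L+\widehat L^T$, and $\widehat W\preceq\widehat Z\preceq h\widehat W$. Also $\widehat W\succ0$, because $a$ and $Ea$ both belong to $\R\one$ only if $a=0$. For $x_i=a_i(1,t\xi_i)$, condition \eqref{e:eig} reads $(\widehat W-\nu\widehat L)a=0$. Therefore, if $\zeta_1,\ldots,\zeta_r$ are the eigenvalues of the invertible matrix
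\[
C:=\widehat W^{-1/2}\,\widehat L\,\widehat W^{-1/2},
\]
each $1-1/\zeta_j$ is an eigenvalue of $T$ different from $1$. We estimate $\|C\|$ from both sides.

\emph{Upper estimate.} The matrix $S=C+C^T$ satisfies $I\preceq S\preceq hI$, so $2\re\zeta_j\leq h$. From $|1-1/\zeta_j|^2\leq1-\delta$ we obtain $\delta|\zeta_j|^2\leq2\re\zeta_j$. Thus
\[
|\zeta_j|^2\leq h/\delta\qquad\text{and}\qquad|\zeta_j|\leq2/\delta.
\]
In particular, $\|S\|_F^2\leq h\tr S\leq4rh/\delta$. Since $\|S\|_F^2=2\|C\|_F^2+2\tr(C^2)$, it follows that
\begin{equation}\label{e:up}
\|C\|^2\leq\|C\|_F^2\leq\tfrac12\|S\|_F^2+\sum_{j=1}^r|\zeta_j|^2\leq\frac{3rh}{\delta}.
\end{equation}

\emph{Lower estimate.} Note that $\one^T\widehat W\one=t^2\xi^TW\xi$. Applying \eqref{e:tri} to $\widehat L$ and using $\widehat W\preceq\widehat Z$, we get
\[
\tfrac12f_i^T\widehat Zf_i=f_i^T\widehat L\one
\leq\|C\|\,(f_i^T\widehat Zf_i)^{1/2}\,(t^2\xi^TW\xi)^{1/2}.
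\]
Hence $f_i^TZf_i\leq f_i^T\widehat Zf_i\leq4t^2\|C\|^2\xi^TW\xi$ for $0\leq i\leq r$. The $i$th coordinate vector is $f_i-f_{i-1}$, so the triangle inequality gives $Z_{ii}\leq16t^2\|C\|^2\xi^TW\xi$. Consequently,
\begin{equation}\label{e:low}
h=\frac{\xi^TZ\xi}{\xi^TW\xi}\leq\frac{\tr Z}{\xi^TW\xi}\leq16rt^2\|C\|^2.
\end{equation}

When \eqref{e:up} and \eqref{e:low} are combined, $h$ cancels. What remains is $\delta\leq48r^2t^2=96r^3s^2$.
\end{proof}

\subsection{Dependence on the number of operators}

In the experiments of~\cite{Campoy}, the advantage of the reduced algorithms over Standard-DR faded as $r$ increased. One might then expect Theorem~\ref{t:barrier} to hold with a constant independent of $r$. We show that it does not.

\begin{lemma}\label{l:small}
Suppose that $G:=Z-W$ is positive definite on $\one^\perp$. Let $b=L\one$, let $\eta\in\one^\perp$ solve $W\eta=b$, and set
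\[
m=\eta^TW\eta,\qquad H=G+\frac{\eta^TG\eta}{m}\,W,\qquad
\kappa=\min_{x\in\one^\perp,\ \|x\|=1}x^THx.
\]
Then $\liminf_{s\to0}(1-\rho_\A(s)^2)/s^2\geq r\kappa/(2m)$.
\end{lemma}
\begin{proof}
Note that $m>0$ because $b_1=L_{11}>0$, and that $L^T\one=-b$. All constants below depend only on $\A$. Let $s(\bs U)\geq s$, let $\mu=1-\nu\neq1$ be an eigenvalue of $T$, and take $\bs x$ as in \eqref{e:eig}. The projectors onto $U^\perp$ and onto lines in $U$ commute with every $P_{U_i}$. We may thus assume that all the $x_i$ lie in $U^\perp$, or that they all lie on one line in $U$.

From \eqref{e:eig} we have $0<\langle W\bs x,\bs x\rangle=\nu\langle L\bs x,\bs x\rangle$. Therefore
\begin{equation}\label{e:gap}
1-|\mu|^2=|\nu|^2\big(2\re(1/\nu)-1\big)
=|\nu|^2\frac{\langle G\bs x,\bs x\rangle}{\langle W\bs x,\bs x\rangle}.
\end{equation}
The last quotient is bounded below by a positive constant, so only small $\nu$ need be considered.

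Write $\bs x=\bs j_r(v)+\bs y$ with $\sum_iy_i=0$. As $\one^TL\one=0$, we have $\|\bs y\|^2=O(|\nu|)\|\bs y\|(\|v\|+\|\bs y\|)$. For small $\nu$ we can then normalize $\|v\|=1$, and $\|\bs y\|=O(|\nu|)$. Decompose $y_i=\ell_iv+e_i$ with $e_i\perp v$, so that $\sum_i\ell_i=0$ and $\sum_ie_i=0$. The vector $((W-\nu L)\bs x)_i=(W\bs y)_i-\nu b_iv+O(|\nu|^2)$ is orthogonal to $x_i=v+O(|\nu|)$. Hence $W\ell=\nu b+O(|\nu|^2)$, that is, $\ell=\nu\eta+O(|\nu|^2)$. This gives
\[
\langle W\bs x,\bs x\rangle=m|\nu|^2+\langle W\bs e,\bs e\rangle+O(|\nu|^3),\qquad
\nu\langle L\bs x,\bs x\rangle=m\nu(\bar\nu-\nu)+O(|\nu|^3).
\]
Equating both, $\langle W\bs e,\bs e\rangle=-m\nu^2+O(|\nu|^3)$. Taking moduli, $\langle W\bs e,\bs e\rangle=m|\nu|^2+O(|\nu|^3)$. Then \eqref{e:gap} becomes
\[
1-|\mu|^2=(1+O(|\nu|))\frac{\langle H\bs e,\bs e\rangle}{2m}\geq(1+O(|\nu|))\frac{\kappa\|\bs e\|^2}{2m}.
\]
Since $\bs e\neq0$, the $x_i$ do not lie on one line, and so $v\in U^\perp$. Finally, $v+e_i/(1+\ell_i)\in U_i$, and \eqref{e:s} yields $\|\bs e\|^2\geq(1+O(|\nu|))rs^2$.
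\end{proof}

\begin{proposition}[A quadratic gain over Pierra's reformulation]\label{p:r2}
For every $r\geq3$,
\[
\liminf_{s\to0}\frac{1-\rho_{r-1}(s)^2}{s^2}\geq2r(r-2).
\]
\end{proposition}
\begin{proof}
Let $W$ and $Z$ be symmetric matrices that vanish at $\one$ and satisfy $0\prec W\prec Z$ on $\one^\perp$. We first recall why they come from an admissible algorithm (cf.~\cite{ACGN}). Factor $W=YY^T$ with $Y\in\R^{r\times(r-1)}$, set $M=Y^T$ and $R=I$, and let $L$ be lower triangular with $L+L^T=Z$. Fixed points are the points with output in $\bs D_r$. Since $\ran Y=\one^\perp$ and $\one^TL\one=0$, the point $\bs j_r(x)$ is an output exactly when $x$ solves~\eqref{prob}. By monotonicity,
\[
\|T\bs w-T\bs w'\|^2\leq\|\bs w-\bs w'\|^2-\langle(Z-W)(\bs x-\bs x'),\bs x-\bs x'\rangle,
\]
and $Z-W\succeq cW$ for some $c>0$. Thus Fact~\ref{f:KM} applies.

We now choose $Z$. Let $a=(1,0,\ldots,0,-1)$, and define $g\in\one^\perp$ by $f_i^Tg=(-1)^i$ for $0<i<r$. Then $\|g\|^2=4r-6$ and $|g^Ta|\leq2$. Fix $\varepsilon\in{]0,1[}$ and set
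\[
x^TZx=(g^Tx)^2+(a^Tx)^2+\varepsilon\sum_{i=1}^{r-1}(x_i-x_{i+1})^2.
\]
We have $f_i^TZf_i=2+\varepsilon$ for $0<i<r$, so \eqref{e:tri} gives $b=L\one=(1+\varepsilon/2)a$. Let $u\in\one^\perp$ solve $Zu=b$, and put $m_0=u^TZu=b^Tu>0$. From $m_0\geq(a^Tu)^2$ we get $m_0\leq(1+\varepsilon/2)^2$. Let $\xi$ be the unit vector in the direction of $g-\frac12(g^Ta)a$. Then
\[
\xi\in\one^\perp,\qquad\xi^TZu=0,\qquad\xi^TZ\xi\geq(g^T\xi)^2\geq4r-8.
\]

To choose $W$, endow $\one^\perp$ with the inner product $\langle x,y\rangle_Z=x^TZy$. For $n\geq2$, take $Z$-unit vectors $\xi_n\to\xi/\|\xi\|_Z$ with $\langle\xi_n,u\rangle_Z=n^{-2}\sqrt{m_0}$. Let $Q_n$ act as $n^{-3}$ on $\xi_n$ and as $1-\varepsilon$ on its $Z$-orthogonal complement. Set $W_n=ZQ_n$ on $\one^\perp$ and $W_n\one=0$. Each pair $(W_n,Z)$ is as in the first paragraph. In the notation of Lemma~\ref{l:small}, $\eta_n=Q_n^{-1}u$ and
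\[
m_n=m_0\Big(\frac1n+\frac{1-n^{-4}}{1-\varepsilon}\Big)\to\frac{m_0}{1-\varepsilon},\qquad
\eta_n^TZ\eta_n\geq n^2m_0.
\]
Hence $H_n=Z+\omega_nW_n$ with $\omega_n\to+\infty$. Along any subsequence on which $\kappa_n$ is bounded, the corresponding unit minimizers $x_n$ satisfy $x_n^TW_nx_n\to0$. They can therefore cluster only at $\pm\xi$. It follows that $\liminf_n\kappa_n\geq\xi^TZ\xi\geq4r-8$. By Lemma~\ref{l:small}, the limit inferior in the statement is at least $2r(r-2)(1-\varepsilon)/(1+\varepsilon/2)^2$. Let $\varepsilon\to0$.
\end{proof}

\section{Restoring one variable}\label{s:anchor}

We add to the merged operator $\bs K$ a term that pulls towards an anchor, and we let the anchor follow the iterates slowly. Because the domain of $\bs K$ lies in the diagonal, the anchor is a single vector of $\Hi$. A fixed anchor is the basis of AAMR (see \cite{AAMR} and \cite[Theorem~5.3]{Campoy}). An exponentially averaged proximal center was used by Zhang and Luo~\cite{ZL} to stabilize ADMM on nonconvex problems.

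\begin{theorem}[Anchored parallel Douglas--Rachford algorithm]\label{t:anchor}
Let $\gamma,\beta>0$ and $\alpha,\lambda\in{]0,2[}$. Given $x_{1,0},\ldots,x_{r-1,0},q_0\in\Hi$, set
\begin{equation}\label{it}
\begin{aligned}
&\text{for } k=0,1,2,\ldots:\\
&\left\lfloor\begin{array}{l}
p_k=J_{\frac{\gamma}{(1+\beta)(r-1)}A_r}\Big(\frac{1}{1+\beta}\big(\frac1{r-1}\sum_{i=1}^{r-1}x_{i,k}+\beta q_k\big)\Big),\\[1ex]
q_{k+1}=q_k+\alpha(p_k-q_k),\\
\text{for } i=1,\ldots,r-1:\\
\left\lfloor\begin{array}{l}
z_{i,k}=J_{\gamma A_i}(2p_k-x_{i,k}),\\
x_{i,k+1}=x_{i,k}+\lambda(z_{i,k}-p_k).
\end{array}\right.
\end{array}\right.
\end{aligned}
\end{equation}
\begin{enumerate}
\item This is an admissible algorithm $\A$ of dimension $r$. In any Hilbert space, if \eqref{prob} is solvable, then $p_k$, $q_k$ and all the $z_{i,k}$ converge weakly to the same solution.
\item Let $s\in{]0,1]}$ and choose
\[
\alpha=\frac{s}{s+\sqrt2},\qquad\lambda=2-\alpha,\qquad\beta=\frac{3\alpha}{2-\alpha}.
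\]
Then $\rho_\A(s)\leq1-\alpha=1/(1+s/\sqrt2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
After renumbering the operators, \eqref{it} has the form \eqref{e:alg} with state $(\bs x,q)\in\Hi^r$. Write $\bs p=\bs j_{r-1}(p)$ and $\bs q=\bs j_{r-1}(q)$. By Fact~\ref{f:campoy}, the points $\bs p$ and $\bs z$ are characterized by
\begin{equation}\label{e:incl}
\bs x-\bs p-\beta(\bs p-\bs q)\in\gamma\bs K(\bs p),\qquad
2\bs p-\bs x-\bs z\in\gamma\bs B(\bs z).
\end{equation}

(i): The state is fixed if and only if $\bs z=\bs p=\bs q$. By \eqref{e:incl}, this means $\bs x-\bs q\in\gamma\bs K(\bs q)\cap(-\gamma\bs B(\bs q))$. For a given $q$, such an $\bs x$ exists exactly when $q$ solves~\eqref{prob}.

Let $\Delta$ denote the difference between the quantities associated with two states. Adding the monotonicity inequalities for the two inclusions in \eqref{e:incl} gives
\[
\langle\Delta\bs x,\Delta(\bs z-\bs p)\rangle+\beta\langle\Delta\bs q,\Delta(\bs p-\bs q)\rangle
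\leq-\|\Delta(\bs z-\bs p)\|^2-\beta\|\Delta(\bs p-\bs q)\|^2.
\]
In the equivalent Hilbert norm defined by $\|(\bs x,q)\|_*^2=\frac1\lambda\|\bs x\|^2+\frac\beta\alpha\|\bs q\|^2$, we deduce that
\[
\|\Delta T(\bs x,q)\|_*^2\leq\|\Delta(\bs x,q)\|_*^2
-(2-\lambda)\|\Delta(\bs z-\bs p)\|^2-(2-\alpha)\beta\|\Delta(\bs p-\bs q)\|^2.
\]
Since $\|\Delta(\Id-T)(\bs x,q)\|_*^2=\lambda\|\Delta(\bs z-\bs p)\|^2+\alpha\beta\|\Delta(\bs p-\bs q)\|^2$, Fact~\ref{f:KM} applies. The states converge weakly to a fixed point, so $q_k$ converges weakly to a solution. In addition, $p_k-q_k\to0$ and $z_{i,k}-p_k\to0$.

(ii): Let $s(\bs U)\geq s$. Put $\varrho=1-\alpha$ and $a=(1-\varrho)/(1+\varrho)$. Then $\lambda=1+\varrho$, $\beta=3a$ and $(1-a)/a=\sqrt8/s$. It suffices to prove that every eigenvalue $\mu\notin\{1,\varrho,-\varrho\}$ satisfies $|\mu|<\varrho$. Define the nonzero numbers
\[
\omega=\frac1a\,\frac{\mu-\varrho}{\mu+\varrho},\qquad
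\tau=\frac{\mu+\varrho}{\mu-1}=\frac{\sqrt8}{s(\omega-1)}.
\]
The inequality $|\mu|<\varrho$ is equivalent to $\re\omega<0$.

Let $(\bs x,q)$ be an eigenvector. As $P_U$ commutes with every $P_{U_i}$, we may take all its components in $U$ or all of them in $U^\perp$. The two updates in \eqref{it} give
\[
\bs x=(1-\tau)(\bs p-\bs z),\qquad\beta(\bs p-\bs q)=\frac{3}{\tau\omega}\,\bs p.
\]
The left-hand sides in \eqref{e:incl} are orthogonal to $\bs V'$ and to $\bs V$, respectively. Therefore
\[
\Big(\tau+\frac3{\tau\omega}\Big)\bs p+(1-\tau)P_{\bs V'}\bs z=0,\qquad
\tau\bs z=(1+\tau)P_{\bs V}\bs p.
\]
We have $\bs p\neq0$, since otherwise $\bs z$, $\bs x$ and $q$ would vanish. Eliminate $\bs z$ and take the inner product with $\bs p$. With $c=\|P_{\bs V}\bs p\|^2/\|\bs p\|^2\in[0,1]$, we obtain
\begin{equation}\label{e:char}
(1-c)\tau^2+\frac3\omega+c=0.
\end{equation}

If $p\in U$, then $c=1$ and $\omega=-3$. If $p\in U^\perp$, then $\Lambda:=8(1-c)/s^2\geq8$ by \eqref{e:angle}, and \eqref{e:char} turns into
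\[
c\,\omega^3+(3-2c)\,\omega^2+(\Lambda-6+c)\,\omega+3=0.
\]
For $c=0$ this is a quadratic with positive coefficients, so $\re\omega<0$. For $0<c<1$ all the coefficients are positive and
\[
(3-2c)(\Lambda-6+c)\geq(3-2c)(2+c)=6-c-2c^2>3c.
\]
The Routh--Hurwitz criterion again gives $\re\omega<0$.
\end{proof}

\begin{remark}
Setting $\beta=0$ in \eqref{it} recovers Reduced-DR. The tuning in (ii) needs only a lower bound on $s(\bs U)$, and by (i) a wrong guess never destroys convergence. By translation, the same rate holds for affine subspaces with a common point.
\end{remark}

\section{Optimal rates in every dimension}\label{s:optimal}

It remains to see that more variables bring no further change of order. The proof is the classical polynomial argument for Krylov methods; see~\cite{Han} for exact results on two subspaces.

\begin{proposition}\label{p:any}
Every admissible algorithm $\A$, of any dimension, satisfies $1-\rho_\A(s)\leq3\sqrt2\,s$ for all $s\in{]0,1]}$.
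\end{proposition}
\begin{proof}
Let $\sigma=3s/\sqrt2$, which we may assume less than $1$. For $t\in[0,1]$, take unit vectors $e,e'\in\R^2$ with $\langle e,e'\rangle=\sqrt t$. Set $U_i=\R e$ for $i\leq\lfloor r/2\rfloor$ and $U_i=\R e'$ otherwise. The matrix $\frac1r\sum_i(\Id-P_{U_i})$ has trace $1$ and determinant $\theta(1-\theta)(1-t)$, where $\theta=\lfloor r/2\rfloor/r\in[\frac13,\frac12]$. Its least eigenvalue is thus at least $\frac29(1-t)$. For $t\leq1-\sigma^2$ we conclude that $U=\{0\}$ and $s(\bs U)\geq s$.

By Lemma~\ref{l:fix}(i), there is $w\in\R^d$ with $(w,\one)\in\mathcal F$ and $Yw=L\one$. Start the algorithm at $(w_1e,\ldots,w_de)$. Say that a vector depending on $t$ has degree at most $k$ if it equals $\varphi(t)e+\psi(t)\sqrt t\,e'$ for polynomials $\varphi,\psi$ of degree at most $k$. The projections of this vector onto the two lines are $(\varphi+t\psi)e$ and $(\varphi+\psi)\sqrt t\,e'$.

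Suppose that the state has degree at most $k$. The first $\lfloor r/2\rfloor$ outputs have $\psi=0$, so the arguments of the corresponding projections have $\deg\psi\leq k$. These outputs therefore have degree at most $k+1$. The remaining projections do not raise the degree. By induction, the first output at iteration $k$ is $\varphi_k(t)e$ with $\deg\varphi_k\leq k+1$.

For $t=1$ the starting point is fixed and has output $\bs j_r(e)$, so $\varphi_k(1)=1$. For $t\leq1-\sigma^2$, Lemma~\ref{l:fix}(i) applied to each coordinate shows that every fixed point has output in $\bs j_r(U)=\{0\}$. Given $\varrho>\rho_\A(s)$, the closed sets
\[
E_n=\{t\in[0,1-\sigma^2]:|\varphi_k(t)|\leq n\varrho^k\text{ for all }k\}
\]
therefore increase to $[0,1-\sigma^2]$. Write their measures as $1-\sigma_n^2$, with $\sigma_n\to\sigma$. For large $n$, Fact~\ref{f:remez} gives $1\leq n\varrho^k\big(\frac{1+\sigma_n}{1-\sigma_n}\big)^{k+1}$ for all $k$. Letting $k\to\infty$ and then $n\to\infty$, we get $\varrho\geq\frac{1-\sigma}{1+\sigma}\geq1-2\sigma$.
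\end{proof}

\begin{theorem}[The price of reduced dimension]\label{t:main}
Let $r\geq2$ and $s\in{]0,1]}$.
\begin{enumerate}
\item With $r-1$ variables, $\;s^2\leq1-\rho_{r-1}(s)^2\leq96r^3s^2$.
\item With $d\geq r$ variables, $\;\dfrac{s}{s+\sqrt2}\leq1-\rho_d(s)\leq3\sqrt2\,s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assertion (i) combines Fact~\ref{f:DR} and Theorem~\ref{t:barrier}. For (ii), apply Proposition~\ref{p:any} and Theorem~\ref{t:anchor}, appending to \eqref{it} a further $d-r$ variables that are reset to zero at each step.
\end{proof}

\begin{remark}[Scope of the results]
Theorem~\ref{t:main} gives the exact order in $s$ for every $r$ and every $d\geq r-1$. We have not determined the best power of $r$ in (i), which lies between $2$ and $3$ by Proposition~\ref{p:r2}. The obstruction concerns stationary algorithms that evaluate each resolvent once per step. The accelerated rate is proved for subspaces; for general monotone operators, we have only established weak convergence of~\eqref{it}.
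\end{remark}

\end{document}
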